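# A short proof of bounded regret for Learning Adaptive SED

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider two parallel queues whose dispatcher must learn the service rates while routing. Van Kempen, Sanders, Sloothaak and Wolf proved that their algorithm LASED deviates from the Shortest-Expected-Delay (SED) policy only finitely often in expectation. We give a short, elementary proof of this theorem. It bounds the expected regret of a busy period by a constant times the fourth power of the estimation error, and then sums these fourth powers. One explicit Lyapunov function supplies all the necessary control of the queues. The proof also covers every sublinear exploration threshold and almost every ratio of service rates.

## 1 Introduction

A dispatcher that divides work between servers of different speeds has to know those speeds to route well. When they are unknown, they must be estimated from completed jobs, and the routing decisions determine which observations become available. Van Kempen, Sanders, Sloothaak and Wolf [1] analyzed this feedback for two exponential servers. This paper gives a new proof of their main theorem.

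**The SED policy.** With queue lengths $q_1,q_2$ and service rates $\mu_1,\mu_2$, SED selects a server for which $(q_i+1)/\mu_i$ is smallest. The rule depends on the rates only through $r^*=\mu_2/\mu_1$.

**LASED.** The Learning Adaptive SED algorithm of [1] replaces $r^*$ by an estimate, which it revises only when the system is empty. When samples are scarce, it forces a few customers to each server. Its regret is the number of decisions that SED would not allow. By [1, Theorem 1], the expected regret is bounded.

**Main objective and challenges.** Any error in the estimate misroutes customers in infinitely many states, so the error has to be weighed against the size of the queues. The proof in [1] does so with a box that grows logarithmically in the episode number. It bounds the probabilities of exploration, misestimation and overflow from the box, together with the second moment of the number of arrivals in an episode. This takes eighteen lemmas, which involve an exponential supermartingale, two excursion decompositions, an extension of Dynkin's formula, and the inequalities of Ville and Azuma–Hoeffding. Our objective is a proof that needs none of these.

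### 1.1 Contributions

We prove the full theorem, for the unchanged algorithm, from first principles. Three steps make the proof short.

1. A wrong exploitation decision forces the product of estimation error and queue length to be bounded away from zero. Raising this product to the fourth power separates learning from queueing, so no box or overflow event is needed.
2. We write down a Lyapunov function whose drift is negative in *every* non-empty state. The busy period analysis is then one telescoping sum.
3. We sum the estimation errors by sample size instead of by episode. The fourth moment of an i.i.d. average then replaces concentration at a random sample size.

### 1.2 Outline

Sections 2 and 3 give the model, the algorithm, the theorem and the regret decomposition. Section 4 bounds the queueing terms of the decomposition, and Section 5 the learning terms. Section 6 discusses earlier work and Section 7 concludes. Appendix A contains the three remaining proofs.

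## 2 System description

### 2.1 Load balancing between two queues

Arrivals form a Poisson process of rate $\lambda>0$. Each customer is assigned at once, and irrevocably, to one of two single-server queues with unlimited waiting room. The $j$th service at server $i$ takes time $Y_{ij}\sim\mathrm{Exp}(\mu_i)$. These times are independent of each other and of the arrivals.

The state $\mathbf q=(q_1,q_2)$ counts the customers at each server, including those in service. The system starts in $\mathbf 0=(0,0)$. We write $|\mathbf q|=q_1+q_2$ and $\Lambda=\lambda+\mu_1+\mu_2$, so the total jump rate out of any state is at most $\Lambda$.

### 2.2 Routing using SED policies

For $r>0$, the policy $\mathrm{SED}(r)$ picks server 1 if $r(q_1+1)\le q_2+1$, and server 2 otherwise. A decision in state $\mathbf q$ is *wrong* if the chosen server does not minimize $(q_i+1)/\mu_i$. As in [1], neither decision is wrong in case of a tie.

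**Lemma 1.** *Let $r^*=a/b$ with $a,b$ positive integers. If $\mathrm{SED}(r)$ makes a wrong decision in state $\mathbf q$, then $b(q_1+1)|r-r^*|\ge1$.*

*Proof.* Put $x=(q_2+1)/(q_1+1)$. The decision is wrong only if $r\le x<r^*$ or $r^*<x<r$. In both cases
$$|r-r^*|\ge|x-r^*|=\frac{|b(q_2+1)-a(q_1+1)|}{b(q_1+1)},$$
and the numerator is a non-zero integer. ∎

Let $X_0,X_1,\dots$ be the successive states visited under $\mathrm{SED}(r)$, and let $T=\inf\{n\ge1:X_n=\mathbf 0\}$. For a fixed exponent $p\ge1$, define
$$f(\mathbf q)=(q_1+1)^p+(q_2+1)^p,\qquad G_r(\mathbf q)=\mathbb E\Bigl(\sum_{n=0}^{T-1}f(X_n)\Bigm|X_0=\mathbf q\Bigr).$$
The theorem uses $p=4$. Other values occur only in Section 3.4.

## 3 Learning Adaptive SED

### 3.1 Algorithm description

LASED [1, Algorithm 1] takes as input bounds $0<\mu_{\min}<\mu_{\max}<\infty$ and positive integer thresholds $\alpha(k)$. Put $r_{\max}=\mu_{\max}/\mu_{\min}$ and $r_{\min}=1/r_{\max}$. The initial estimate is $\bar r_1=(r_{\max}-r_{\min})/2>0$. Let $N_i^{(k)}$ be the number of services completed at server $i$ before episode $k$, so that $N_i^{(1)}=0$.

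Episode $k=1,2,\dots$ begins with an empty system and has three steps.

1. **Exploration.** This step is carried out only on the event
$$\mathcal E_k=\{\min(N_1^{(k)},N_2^{(k)})<\alpha(k)\}.$$
For $i=1$ and then $i=2$, send the next $\max(\alpha(k)-N_i^{(k)},1)$ arrivals to server $i$.
2. **Exploitation.** Use $\mathrm{SED}(\bar r_k)$ until the system next becomes empty. As in [1], an episode without exploration thus contains exactly one busy period.
3. **Update.** Let $\hat\mu_i^{(k+1)}$ be the reciprocal of the average of the $N_i^{(k+1)}$ service times observed so far at server $i$. Set $\hat r_{k+1}=\hat\mu_2^{(k+1)}/\hat\mu_1^{(k+1)}$, and let $\bar r_{k+1}$ be the point of $[r_{\min},r_{\max}]$ nearest to $\hat r_{k+1}$.

We fix an integer $M$ such that $[1/M,M]$ contains $r_{\min}$, $r_{\max}$ and $\bar r_1$. It then contains every $\bar r_k$.

Let $\mathcal F_{k-1}$ be the history up to the start of episode $k$. It determines $N_i^{(k)}$, $\mathcal E_k$ and the current estimates. The later interarrival times and the unused service times are independent of it. Under the assumptions below, every episode ends almost surely by Lemma 3.

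### 3.2 Regret definition

Let $\Delta_k$ be the number of wrong decisions in episode $k$, counting both phases. The regret after $n$ episodes is $R(n)=\sum_{k=1}^n\Delta_k$.

### 3.3 Regret upper bound

**Theorem 1.** *Let $\mu_1,\mu_2\in(\mu_{\min},\mu_{\max})$ have a rational ratio, and let $0<\lambda<\mu_1+\mu_2$. If $\alpha(k)/k\to0$, then*
$$\lim_{n\to\infty}\mathbb E(R(n))<\infty .$$

Theorem 1 of [1] is the case of rational $\mu_1,\mu_2$ and $\alpha(k)=\lceil\ln(k+1)^4\rceil$.

To decompose the regret, write $r^*=a/b$, take $p=4$, and condition on $\mathcal F_{k-1}$.

- **Without exploration**, the episode is a run $X_0,\dots,X_T$ of $\mathrm{SED}(\bar r_k)$ from $\mathbf 0$. At most one decision is made at each index $n<T$. By Lemma 1, a wrong one implies $1\le b^4(\bar r_k-r^*)^4f(X_n)$.
- **With exploration**, at most $2\alpha(k)$ customers are forced, so the exploration phase ends in a state with $|\mathbf q|\le2\alpha(k)$. By memorylessness, the rest of the episode is a run of $\mathrm{SED}(\bar r_k)$ from that state. This run contains at most $T\le\sum_{n<T}f(X_n)$ decisions.

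Therefore
$$\mathbb E(\Delta_k\mid\mathcal F_{k-1})\le b^4(\bar r_k-r^*)^4\,G_{\bar r_k}(\mathbf 0)+\mathbf 1_{\mathcal E_k}\Bigl(2\alpha(k)+\max_{|\mathbf q|\le2\alpha(k)}G_{\bar r_k}(\mathbf q)\Bigr).\tag{1}$$

Lemma 3 bounds $G_r$ by a polynomial, uniformly in $r$. Lemma 5 shows that the fourth moments of the errors are summable, and Lemma 6 that $\mathbb P(\mathcal E_k)$ decays exponentially. Appendix A.1 inserts these three facts into (1).

### 3.4 Discussion

**Exploration threshold.** Theorem 1 allows $\alpha\equiv1$, in which case only the first two customers are ever forced. Continued exploration is thus not needed for bounded regret. It may still help over a finite horizon, since our constants can be very large.

**Irrational ratios.** These are left open in [1]. Rationality enters our proof only through Lemma 1. Suppose instead that there are $b>0$ and $\tau\ge1$ such that $|y/x-r^*|\ge1/(bx^\tau)$ for all positive integers $x,y$ with $y/x\ne r^*$. The proof of Lemma 1 then gives $b(q_1+1)^\tau|r-r^*|\ge1$, so (1) holds with $p=4\tau$.

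Everything after (1) is proved for general $p$. Hence Theorem 1 holds whenever $r^*$ is not a Liouville number. This includes all algebraic ratios and Lebesgue-almost all ratios.

## 4 The SED($r$) policy

Throughout this section, $\rho:=\lambda/(\mu_1+\mu_2)<1$. Let $\mathcal L_r$ be the generator under $\mathrm{SED}(r)$. That is, $(\mathcal L_rh)(\mathbf q)$ is the sum, over the possible jumps from $\mathbf q$, of the jump rate times the change in $h$.

Put $w_1=r$ and $w_2=1$, so that $\mathrm{SED}(r)$ picks a server minimizing $w_i(q_i+1)$. With $\underline\mu=\min(\mu_1,\mu_2)$, define
$$\phi_r(\mathbf q)=\sum_{i=1}^2\sum_{j=1}^{q_i}(w_ij)^p,\qquad \psi(\mathbf q)=1-\beta^{|\mathbf q|},\qquad \beta=\frac{\underline\mu}{\underline\mu+2\lambda}.$$

The policy places each arrival so that $\phi_r$ increases least, which gives $\phi_r$ a strong negative drift far from the origin. The bounded function $\psi$ has a weak negative drift in all non-empty states. A linear combination has both properties, as shown in Appendix A.2.

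**Lemma 2.** *There are $c,K>0$ such that, for all $r\in[1/M,M]$, the function $V_r=\phi_r+K\psi\ge0$ satisfies*
$$(\mathcal L_rV_r)(\mathbf q)\le-cf(\mathbf q)\qquad\text{for all }\mathbf q\ne\mathbf 0.$$

**Lemma 3.** *There is $C<\infty$ such that $G_r(\mathbf q)\le C(|\mathbf q|+1)^{p+1}$ for all $r\in[1/M,M]$ and all $\mathbf q$. In particular, $T$ is almost surely finite.*

*Proof.* Let $X_0=\mathbf q\ne\mathbf 0$. The total jump rate is at most $\Lambda$, so on $\{n<T\}$ Lemma 2 gives
$$\mathbb E\bigl(V_r(X_{n+1})-V_r(X_n)\mid X_0,\dots,X_n\bigr)\le-\frac c\Lambda f(X_n).$$
Each $X_n$ takes finitely many values, so we may take expectations and sum to obtain, for every $m\ge1$,
$$\frac c\Lambda\,\mathbb E\sum_{n<\min(m,T)}f(X_n)\le V_r(\mathbf q)-\mathbb E\,V_r(X_{\min(m,T)})\le V_r(\mathbf q)\le M^p|\mathbf q|^{p+1}+K .$$
Letting $m\to\infty$ proves the bound for $\mathbf q\ne\mathbf 0$. Finally, $G_r(\mathbf 0)=2+G_r(\mathbf e)$, where $\mathbf e$ is the unit vector reached by the first arrival. ∎

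## 5 Proof of bounded regret

It remains to bound the estimation error and the exploration probability in (1). Both bounds follow from the fact that each episode has a fixed chance of sampling each server.

**Lemma 4.** *Let $v=(\lambda/\Lambda)^{M+1}$. For all $k\ge1$ and $i\in\{1,2\}$,*
$$\mathbb P\bigl(N_i^{(k+1)}>N_i^{(k)}\mid\mathcal F_{k-1}\bigr)\ge v .$$

*Proof.* On $\mathcal E_k$, both servers receive a forced customer. Otherwise, with conditional probability at least $v$, the first $M+1$ jumps of the episode are all arrivals. These customers cannot all join the same queue: since $\bar r_k\in[1/M,M]$, the policy picks server 2 in state $(M,0)$ and server 1 in state $(0,M)$. In both cases, the customers are served before the episode ends. ∎

### 5.1 Bounding the estimation error

By Lemma 4, any given sample size is in use for at most $1/v$ episodes on average. A sum over episodes can therefore be compared with a sum over sample sizes. Appendix A.3 makes this precise and proves the following.

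**Lemma 5.** $\displaystyle\sum_{k\ge1}\mathbb E\bigl((\bar r_k-r^*)^4\bigr)<\infty.$

### 5.2 Bounding the exploration probability

**Lemma 6.** *For all $k\ge1$, $\ \mathbb P(\mathcal E_k)\le2^{\alpha(k)+1}(1-v/2)^{k-1}$.*

*Proof.* The counts are non-decreasing integers, so Lemma 4 gives
$$\mathbb E\bigl(2^{-N_i^{(k+1)}}\mid\mathcal F_{k-1}\bigr)\le(1-v/2)\,2^{-N_i^{(k)}}.$$
By induction, $\mathbb E(2^{-N_i^{(k)}})\le(1-v/2)^{k-1}$. Markov's inequality yields $\mathbb P(N_i^{(k)}<\alpha(k))\le2^{\alpha(k)}(1-v/2)^{k-1}$. Add the bounds for $i=1,2$. ∎

## 6 Related work

**Analysis of SED.** The model, the algorithm and the bounded regret theorem are due to [1], which contains the only earlier proof that we know of. Three of our ingredients originate there:

- the separation of rationals used in Lemma 1;
- the function $\phi_r$ with $p=1$;
- a lower bound on the probability that an episode samples both servers. In [1] it is proved on the event that the estimate is accurate, whereas Lemma 4 holds for every history.

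Adler and Subramanian [2] earlier verified uniform ergodicity conditions for weighted shortest-queue routing to two heterogeneous servers, in a study of Thompson sampling.

**Lyapunov functions.** The function $\phi_r$ is Rosenthal's potential [3] for the congestion costs $(w_ij)^p$. Sums of powers of queue lengths are familiar from the analysis of MaxWeight-$\alpha$ scheduling [4]. The telescoping in Lemma 3 is the argument of the comparison theorem [5, Theorem 14.2.2]. Absorbing a finite exceptional set by a bounded correction is also a known device in drift analysis. Here the correction $\psi$ is explicit and does not depend on the policy.

**Learning in queues.** Krishnasamy, Arapostathis, Johari and Shakkottai [6] obtained constant holding-cost regret for empirical versions of the $c\mu$ rule, using the samples that busy cycles provide for free. Lemma 4 is an instance of such free exploration. The episodic design of LASED draws on work of Cohen, Subramanian and Zhang on admission control [7]. Reindexing a sum over rounds by the number of samples is standard in bandit theory [8], and the fourth-moment computation is the one in Cantelli's proof of the strong law of large numbers.

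## 7 Conclusion

Bounded regret for LASED follows from two facts. The expected regret of a busy period is at most a constant times the fourth power of the estimation error, and each episode has a fixed chance of sampling both servers. The second fact makes the fourth powers summable and forced exploration exponentially rare. Neither depends on the particular threshold $\lceil\ln(k+1)^4\rceil$.

## A Remaining proof details

### A.1 Proof of Theorem 1

Apply Lemma 3 in (1), take expectations, and sum over $k$:
$$\lim_{n\to\infty}\mathbb E(R(n))\le Cb^4\sum_{k\ge1}\mathbb E\bigl((\bar r_k-r^*)^4\bigr)+(C+1)\sum_{k\ge1}(2\alpha(k)+1)^{p+1}\,\mathbb P(\mathcal E_k).$$
The first series converges by Lemma 5. By Lemma 6 and $\alpha(k)=o(k)$, the $k$th term of the second series is at most $e^{o(k)}(1-v/2)^{k-1}$, so it converges too. ∎

### A.2 Proof of Lemma 2

**Drift of $\phi_r$.** An arrival raises $\phi_r$ by $\min_i(w_i(q_i+1))^p$. A departure from server $i$ lowers it by $(w_iq_i)^p$, an expression that vanishes when the server is idle. Since $\lambda=\rho\mu_1+\rho\mu_2$,
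$$(\mathcal L_r\phi_r)(\mathbf q)=\lambda\min_i\bigl(w_i(q_i+1)\bigr)^p-\sum_{i=1}^2\mu_i(w_iq_i)^p\le\sum_{i=1}^2\mu_iw_i^p\bigl(\rho(q_i+1)^p-q_i^p\bigr).$$
Because $\rho<1$ and $x^p/(x+1)^p\to1$ as $x\to\infty$, there is $B_0>0$ with
$$\rho(x+1)^p-x^p\le B_0-\tfrac12(1-\rho)(x+1)^p\qquad\text{for all }x\ge0.$$
The coefficients $\mu_iw_i^p$ lie in $[\underline\mu M^{-p},\Lambda M^p]$. Hence there are $B,c>0$, independent of $r\in[1/M,M]$, such that
$$(\mathcal L_r\phi_r)(\mathbf q)\le B-2cf(\mathbf q).\tag{2}$$

**Drift of $\psi$.** Let $\mathbf q\ne\mathbf 0$. An arrival raises $\psi$ by at most $\beta^{|\mathbf q|}$. Departures occur at rate at least $\underline\mu$, and each lowers $\psi$ by $(\beta^{-1}-1)\beta^{|\mathbf q|}=(2\lambda/\underline\mu)\beta^{|\mathbf q|}$. Thus
$$(\mathcal L_r\psi)(\mathbf q)\le\lambda\beta^{|\mathbf q|}-2\lambda\beta^{|\mathbf q|}=-\lambda\beta^{|\mathbf q|}.\tag{3}$$

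**Choice of $K$.** The quantity $B-cf(\mathbf q)$ is positive in only finitely many states. We can therefore choose $K>0$, independent of $r$, such that $B-cf(\mathbf q)\le K\lambda\beta^{|\mathbf q|}$ for all $\mathbf q$. For $\mathbf q\ne\mathbf 0$, (2) and (3) now give
$$(\mathcal L_rV_r)(\mathbf q)\le B-2cf(\mathbf q)-K\lambda\beta^{|\mathbf q|}\le-cf(\mathbf q).\qquad∎$$

### A.3 Proof of Lemma 5

The term $k=1$ is a constant, so let $k\ge2$. The first episode explores, and hence $N_i^{(k)}\ge1$. Define
$$U_{i,n}=\frac1n\sum_{j=1}^n\mu_iY_{ij},\qquad W_{i,k}=U_{i,N_i^{(k)}}=\frac{\mu_i}{\hat\mu_i^{(k)}} .$$

**From the ratio to the averages.** Since $\hat r_kW_{2,k}=r^*W_{1,k}$, we have
$$(\bar r_k-r^*)+(\hat r_k-\bar r_k)W_{2,k}=r^*(W_{1,k}-1)-\bar r_k(W_{2,k}-1).$$
As $r^*\in[r_{\min},r_{\max}]$, the clipped value $\bar r_k$ lies between $r^*$ and $\hat r_k$. The two terms on the left therefore cannot have opposite signs, and so
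$$|\bar r_k-r^*|\le M\bigl(|W_{1,k}-1|+|W_{2,k}-1|\bigr).$$
Since $(x+y)^4\le8(x^4+y^4)$, it suffices to show that $\sum_{k\ge2}\mathbb E((W_{i,k}-1)^4)<\infty$ for $i=1,2$.

**From episodes to sample sizes.** The variable $W_{i,k}$ is $\mathcal F_{k-1}$-measurable, so Lemma 4 gives the first inequality in
$$v\sum_{k\ge2}\mathbb E\bigl((W_{i,k}-1)^4\bigr)\le\mathbb E\sum_{k\ge2}\bigl(U_{i,N_i^{(k)}}-1\bigr)^4\,\mathbf 1\{N_i^{(k+1)}>N_i^{(k)}\}\le\mathbb E\sum_{n\ge1}(U_{i,n}-1)^4 .$$
The second inequality holds on every sample path, because for each $n$ at most one episode $k$ satisfies $n=N_i^{(k)}<N_i^{(k+1)}$.

Finally, $U_{i,n}-1$ is the average of $n$ independent centered variables with variance $1$ and fourth moment $9$. Expanding the fourth power gives
$$\mathbb E\bigl((U_{i,n}-1)^4\bigr)=\frac{9n+3n(n-1)}{n^4}\le\frac9{n^2},$$
which is summable. ∎
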